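\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{question}[thm]{Question}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\renewcommand{\P}{\ensuremath{\mathscr P}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bs}{\mathbf s}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bm}{\mathbf m}

\title{Collisions in real subtraction games and the Rauzy gasket}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Larsson and Manabe found the nim-values of primitive quadratic additive subtraction games by counting collisions between \P-positions. We ask how collisions link up into chains when the three moves $a<b<c$ are real numbers, not necessarily additive. For $b\le 2a$, we prove that the game fails to be eventually periodic exactly when the Arnoux--Rauzy algorithm runs forever on $(a,b,c)$. Thus the game $\{1,\theta,\theta^2\}$, with $\theta$ the Tribonacci constant, is aperiodic, which disproves a conjecture of Moriwaki. We obtain a similar criterion on an explicit region covering seven eighths of the parameter space. In this region the conjecture holds almost everywhere, and the aperiodic games form a set with the Hausdorff dimension of the Rauzy gasket.
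\end{abstract}

\maketitle

\section{Introduction}

Alice and Bob share a ribbon. In turn they cut off a piece of length $a$, $b$ or $c$, where $0<a<b<c$, and whoever finds the ribbon too short loses. This is the subtraction game on $S=\{a,b,c\}$. Let $\W\subset[0,\infty)$ be its set of \emph{\P-positions}, the lengths from which the player about to cut loses. These are the positions of nim-value zero. A number $f>0$ is an \emph{eventual period} if $x\in\W\iff x+f\in\W$ for all large $x$.

With integer moves, the pigeonhole principle supplies an eventual period. Table~\ref{tab} shows two games, each on three consecutive Tribonacci numbers, that settle into plain alternation. (The first is from \cite{CH}.) With real moves there is no pigeonhole principle. Can Bob choose three lengths for which the pattern never settles?

\begin{table}[h]
\caption{The integer \P-positions of two games.}\label{tab}
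\begin{tabular}{|c|l|}\hline
$\{3,5,9\}$ & 0--2, 8, and the even numbers from 12 on\\ \hline
$\{5,9,17\}$ & 0--4, 14--16, 22, 26, 28--30, 36, 40, 42, 44, and the even numbers from 48 on\\ \hline
\end{tabular}
\end{table}

The obvious place to look is among the \emph{additive} games, $c=a+b$, whose integer periods can be quadratic. Larsson and Manabe \cite{LM} determined their nim-values for coprime $a,b$ with $2a<b<3a$. Their central step counts \emph{collisions}, pairs of \P-positions at distance $b-a$. No other difference of two moves can separate \P-positions of an additive game, since $c-a$ and $c-b$ are moves. When $c\ne a+b$, all three differences are available, and collisions of different kinds can be joined end to end. Our question is this: \emph{what do the chains of collisions look like, and what do they say about the game?}

In a large range of parameters they decide periodicity, and they reveal aperiodic games that are not additive. The \emph{Arnoux--Rauzy algorithm} \cite{AR} acts on three positive numbers. As long as the largest exceeds the sum of the other two, it is replaced by the excess. Otherwise the algorithm stops.

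\begin{thm}\label{thm:simple}
Let $0<a<b<c$ be real, with $b\le 2a$. Then $\W$ is eventually periodic if and only if the Arnoux--Rauzy algorithm stops on $(a,b,c)$.
\end{thm}

Let $\theta=1.839\ldots$ satisfy $\theta^3=\theta^2+\theta+1$. One step turns $(1,\theta,\theta^2)$ into $(1,\theta,\theta^{-1})$, which is the same triple up to order and scale. So Bob may choose $\{1,\theta,\theta^2\}$.

For the general statement, let $\|x\|$ be the distance from $x$ to the nearest multiple of $2a$. Call the triple \emph{admissible} if
\[
b\le 2a\qquad\text{or}\qquad |c-a-b|\ge\|b-a\|.
\]
With $c=1$, the admissible triples occupy seven eighths of the triangle $0<a<b<1$.\footnote{The others fill the triangles with projective vertices $(1,2j,2j)$, $(1,2j,2j+2)$ and either $(1,2j+1,2j+2)$, $j\ge1$, or $(1,2j-1,2j)$, $j\ge2$. The areas are $1/(8j(j+1)^2)$ and $1/(8j^2(j+1))$, with total $1/16$.} Put
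\[
p=a+b,\qquad k=\lfloor (c-b)/p\rfloor,\qquad t=c-b-kp .
\]
The \emph{reduction} starts from the three numbers $\|p\|,\|t\|,\|p-t\|$. As long as they satisfy the strict triangle inequalities, it subtracts a smallest one from each of the other two.

\begin{thm}[Main Theorem]\label{thm:main}
For an admissible real triple, the following are equivalent:
\begin{itemize}
\item[(i)] the reduction stops;
\item[(ii)] the \P-positions are eventually periodic;
\item[(iii)] the nim-values are eventually periodic.
\end{itemize}
When they hold, one of $a+b$, $a+c$, $b+c$ is an eventual period of the \P-positions. If moreover $a,b,c$ are rationally independent, it is also an eventual period of the nim-values.
\end{thm}

The \emph{Rauzy gasket} \cite{AS} is the set of non-negative triples, up to scale, on which the Arnoux--Rauzy step can be repeated forever when zero entries are allowed. Its Hausdorff dimension is larger than $1.19$ \cite{GM} and smaller than $2$ \cite{AHS}.

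\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
\item[(i)] The admissible triples with $c=1$ whose game is aperiodic form a Lebesgue null set with the same Hausdorff dimension as the Rauzy gasket.
\item[(ii)] For every $\varepsilon>0$ there is an $M$ such that, for all large $N$, the following holds for a proportion at least $1-\varepsilon$ of the admissible integer triples with $c\le N$. The \P-positions have preperiod at most $Mc$, and their least eventual period equals one of $a+b$, $a+c$, $b+c$.
\end{itemize}
\end{corollary}

\begin{remark}
The closest earlier work is that of Moriwaki \cite{Mor}. For real moves with $b\le2a$, he proves pure periodicity outside the regions $0<c-n(a+b)<b-a$, $n\ge1$, which he leaves open. His Conjecture~1 states that the nim-values of every non-additive real three-move game have one of the three sums as an eventual period. Theorem~\ref{thm:simple} settles periodicity in the open regions and disproves the conjecture. Theorem~\ref{thm:main} and Corollary~\ref{cor} confirm it for almost every admissible triple. The integer form of the conjecture, which our examples do not contradict, is due to Flammenkamp \cite{Fl} and Ward \cite{Ward}. Flammenkamp also observed that the period is nearly always a sum of two moves, and that the choice of sum produces a fractal picture; see \cite{LS}. We do not decide periodicity for the inadmissible triples, which surround the games of \cite{LM}.
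\end{remark}

Section~\ref{sec:coll} shows that chains of collisions persist. Section~\ref{sec:arith} finds the chains present at the start of the game, and proves that the bounded ones die out. Sections~\ref{sec:per} and~\ref{sec:nim} deduce periodicity when the reduction stops. After the examples of Section~\ref{sec:ex}, Section~\ref{sec:never} treats the case where it does not stop and completes the proofs. Section~\ref{sec:open} lists open problems.

\section{Collisions and pinches}\label{sec:coll}

From now on the triple is admissible, and ``bounded'' means bounded in terms of $a,b,c$ alone. We write $s,s',s''$ for the three moves in any order, $\hat s=s'+s''$, and $\N=\{0,1,\dots\}$.

We use two facts constantly: no two elements of $\W$ differ by a move, and every $x\ge0$ outside $\W$ has an option in $\W$. If $z-\hat s\in\W$, then $z-s',z-s''\notin\W$. Hence
\begin{align}
z-\hat s\in\W\ &\Longrightarrow\ \text{exactly one of $z$ and $z-s$ lies in $\W$},\label{eq:one}\\
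z-\hat s\in\W\text{ and }z-s-r\in\W\text{ for some }r\in S\ &\Longrightarrow\ z\in\W.\label{eq:two}
\end{align}
Let $E=[0,a)+2a\Z$ and $Q=E\cap[0,b)=E\cap[-a,b)$. Below $c$ we have the classical solution of the two-move game \cite{WW}:
\begin{equation}\label{eq:start}
\W\cap[0,c)=(Q+p\N)\cap[0,c).
\end{equation}
Indeed, only $a$ can be played below $b$, the move $b$ wins from $[b,p)$, and the game $\{a,b\}$ has period $p$ because either move can be answered by the other.

A \emph{pinch of type $s$} is a number $x$ such that $x\pm s$ and $x\pm(s'-s'')$ all lie in $\W$. At a pinch, $x-s'$ and $x-s''$ are not in $\W$. The next lemma is the only place where we need admissibility.

\begin{lemma}[One Type of Pinch]\label{lem:pinch}
There is a move $m$ such that every pinch has type $m$.
\end{lemma}

\begin{proof}
Call a pinch $x$ of type $s$ \emph{primary} if $x<\hat s$. We first examine these.

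\emph{Type $c$.} Here $c\le x<a+b$, so $x-b\in[0,a)\subset\W$. This is impossible.

\emph{Type $a$.} If $x\ge c$, then $x-c\in[0,b)\setminus\W$, so $x-c-a\in\W$, contrary to $x-a\in\W$. Thus $x+a-c<a$. This number is not in $\W$, so it is negative. Since $x+a\in\W\cap[0,c)$ and $x+a-p=x-b\notin\W$, equation \eqref{eq:start} gives $x+a<b$. As $x\ge a$ and $x\ge c-b$, we get $b>2a$ and $c<2b$.

\emph{Type $b$, assuming $c<2b$.} Since $x-c<a$ is not in $\W$, we have $x<c$. Put $y_1=x+a-c\in[0,a)$ and $y_2=x-b\in Q$. If $y_2\ge2a$, then $x-a=(y_2-2a)+p\in\W$, which is false. So $y_2\in[0,a)$. Neither $y_1+b-a=(x+b)-c$ nor $y_2+b-a=x-a$ is in $\W$. Hence $y_1$ and $y_2$ both lie in $\{y\in[0,a):y+b-a\notin E\}$, a half-open interval of length $\|b-a\|$. Therefore $|c-a-b|=|y_2-y_1|<\|b-a\|$.

By admissibility, there is thus a move $m$ such that all primary pinches have type $m$.

Now let $x\ge\hat s$ be a pinch of type $s$. Each of $x-s'$ and $x+s-s'$ needs an option in $\W$, and the move $s$ does not provide it. So $\W$ meets each of the sets
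\[
\{x-\hat s,\ x-2s'\}\quad\text{and}\quad\{x+s-\hat s,\ x+s-2s'\},
\]
and likewise with $s''$ in place of $s'$.

Suppose $x-\hat s\notin\W$. Then $x-2s',x-2s''\in\W$, and hence $x+s-\hat s\in\W$. The only option of $x-\hat s$ that can lie in $\W$ is $x-\hat s-s$. So $x-\hat s$ is a pinch of type $s$.

Suppose $x-\hat s\in\W$. Then $x+s-\hat s\notin\W$, so $x+s-2s',x+s-2s''\in\W$. Now $x-s''$ is a pinch of type $s'$, and $x-s'$ is a pinch of type $s''$.

In both cases, a pinch of type other than $m$ yields another such pinch, smaller by at least $a$. This descent cannot continue forever.
\end{proof}

To record how often each move occurs along a chain, we lift the game to $\R^3$. Let $\ba,\bb,\bc$ be the standard basis, with $\bs$ the basis vector of the move $s$ and $\hat\bs=\bs'+\bs''$. The \emph{size} of $v\in\R^3$ is $h(v)=av_a+bv_b+cv_c$. Put $V=h^{-1}(\W)$. The functions
\[
\lambda_s(v)=\tfrac12(v_{s'}+v_{s''}-v_s)
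\]
are the coordinates in the basis $\hat\ba,\hat\bb,\hat\bc$, so $h=\sum_s\hat s\lambda_s$. Two elements $v,w\in V$ form
\begin{itemize}
\item a \emph{collision} if $w-v=\bs-\bs'$;
\item a \emph{wide collision} if $w-v=\pm(\hat\bs-2\bs)$;
\item an \emph{arrow} $v\to w$ if $w-v=\hat\bs$ or $w-v=2\bs$.
\end{itemize}
In the last case $v$ is a \emph{predecessor} of $w$. The \emph{descendants} of $v$ are the elements reached from it by zero or more arrows. An arrow is \emph{basic} if its step is $\hat\ba$, $\hat\bb$, $\hat\bc$ or $2\bm$, with $m$ as in Lemma~\ref{lem:pinch}. A \emph{walk} follows basic arrows, forwards or backwards.

\begin{lemma}\label{lem:link}
The ends of any arrow, collision or wide collision are joined by a walk of at most four steps. If $v\to w$ has step $2\bs$ with $s\ne m$, then $w+\hat\bs\in V$.
\end{lemma}

\begin{proof}
Let $w=v+2\bs$ with $s\ne m$. Since $h(v)+s$ is not a pinch of type $s$, we may assume that $v+\bs+\bs'-\bs''\notin V$. By \eqref{eq:one} and \eqref{eq:two}, we get the walk $v\to v+\bs+\bs'\to w+\hat\bs\leftarrow w$. The ends of a collision or wide collision can be written $z-\hat\bs$ and $z-\bs-\mathbf r$ with $r\in S$. By \eqref{eq:two}, both have an arrow to $z$.
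\end{proof}

Rule \eqref{eq:two} contains Toom's majority rule \cite{Toom}: if two of the points $z-\hat\bs$ lie in $V$, so does $z$. We combine it with the usual confluence argument \cite{New}.

\begin{lemma}[Persistence]\label{lem:persist}
Suppose that an unbounded walk starts at $v$, and that along it $\lambda_{s'}\le\lambda_{s'}(v)+K$ and $\lambda_{s''}\le\lambda_{s''}(v)+K$. Then an infinite forward path of basic arrows starts at $v$, in which at most $3K$ steps differ from $\hat\bs$.
\end{lemma}

\begin{proof}
Consider basic arrows $y\leftarrow x\to y'$ with $y\ne y'$. If neither step is $2\bm$, put $z=y+y'-x$. Otherwise put $z=x+2\bm+\hat\bm$. By \eqref{eq:two}, $z\in V$, and the arrows $y\to z\leftarrow y'$ are basic. Moreover $\lambda_r(z)\le\max(\lambda_r(y),\lambda_r(y'))$ for each $r\in S$. In the second case this holds because $2\bm$ and $z-x$ have $\lambda$-coordinates $(-1,1,1)$ and $(0,1,1)$, with $\lambda_m$ listed first.

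Take the part of the walk from $v$ to a distant point $w$. Repeatedly replace $y\leftarrow x\to y'$ by $y\to z\leftarrow y'$, or by $y$ if $y=y'$. The number of pairs consisting of a backward step and a later forward step decreases each time. We therefore end with $n$ forward steps followed by $n'$ backward steps, and the bounds on $\lambda_{s'}$ and $\lambda_{s''}$ still hold. Comparing sizes gives $2an'\le h(v)+2cn$. Hence $n\to\infty$ as $|w-v|\to\infty$.

We may assume $s''\ne m$. The function $\lambda_{s'}+2\lambda_{s''}$ vanishes on $\hat\bs$ and is at least $1$ on the other basic steps. So at most $3K$ of the $n$ forward steps differ from $\hat\bs$. K\H onig's lemma gives the infinite path.
\end{proof}

\section{The arithmetic structure of the first collisions}\label{sec:arith}

\subsection{The graph of terminal positions}

Call $v\in V$ \emph{early} if $h(v)<c$, and \emph{terminal} if $h(v)<a$. Put $\bp=\ba+\bb$ and $\bt=\bc-\bb-k\bp$, and write $\equiv$ for congruence modulo $2\ba\Z$. For early $v$, let $j(v)=\lfloor h(v)/p\rfloor$. By \eqref{eq:start} there is a unique terminal point
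\[
\pi(v)\equiv v-j(v)\bp,
\]
and $v$ is reached from $\pi(v)$ by a bounded number of arrows. Let $G_0$ be the graph on the terminal points in which $v$ and $w$ are adjacent if $w-v\equiv\pm\bp$, $\pm\bt$ or $\pm(\bp-\bt)$.

\begin{lemma}[First Collisions]\label{lem:first}
\leavevmode
\begin{itemize}
\item[(i)] Adjacent vertices of $G_0$ are joined by a walk of bounded length.
\item[(ii)] Let $v,w$ be early. Suppose that they form an arrow or a collision, or that $w-v=\ba+\bc-2\bb$ and $h(v)<b-a$. Then $\pi(v)$ and $\pi(w)$ lie in the same component of $G_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $v,w$ be adjacent, and put $x=h(v)$. By Lemma~\ref{lem:link}, it suffices to find early points $v',w'$, with $\pi(v')=v$ and $\pi(w')=w$, that form a collision or a wide collision. They are as follows.
\[
\begin{array}{c|c|c|c|c}
w-v\equiv&\text{condition}&v'&w'&w'-v'\\ \hline
\bp&&v&[v+\bb-\ba]&\bb-\ba\\
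\bt&x+t<b&v&[v+\bt]+k\bp&\bc-\bb\\
\bt&x+t\ge b&v&[v+\bt-2\ba]+(k+1)\bp&\bc-\ba\\
\bp-\bt&x+p-t<b&v+(k+1)\bp&[v+\bp-\bt]&\bb-\bc\\
\bp-\bt&x+p-t\ge b&v+k\bp&[v+\bp-\bt-2\ba]&2\bb-\ba-\bc
\end{array}
\]
In each row the bracketed point is congruent to $w$ and has size in $[-a,b)$, hence in $Q$. Both $v'$ and $w'$ have size less than $c$, so they lie in $V$ by \eqref{eq:start}.

(ii) Up to exchanging $v$ and $w$, the possibilities are these. In the sixth column, note that $h(v)<a$.
\[
\begin{array}{c|ccccccc}
w-v&2\ba&\bp&2\bb&\bb-\ba&\bc-\bb&\bc-\ba&\ba+\bc-2\bb\\ \hline
\equiv&0&\bp&2\bp&\bp&\bt+k\bp&\bt+(k+1)\bp&\bt+(k-1)\bp\\
j(w)-j(v)&0,1&1&1,2&0,1&k,k+1&k,k+1&k-1,k
\end{array}
\]
So $\pi(v)$ and $\pi(w)$ are equal or adjacent, unless $w-v=\bc-\ba$ and $j(w)=k$. In that case $h(v)+t+b-a\in Q$, so $h(v)+t<a$. Then $v+\bt$ is a common neighbour of $\pi(v)$ and $\pi(w)$.
\end{proof}

\subsection{The reduction}

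Choose integer vectors $\bu_1,\bu_2,\bu_3$, congruent up to sign to $\bp,\bt,\bp-\bt$, with sizes $\|p\|,\|t\|,\|p-t\|$. Perform the reduction on these vectors along with their sizes $\tau_i=h(\bu_i)$.

Initially any two of the vectors are linearly independent, and some signed sum of all three is congruent to $0$. Suppose the reduction makes at least one step. Then $0<\tau_i+\tau_j-\tau_l<2a$ for distinct $i,j,l$, so the three signs agree. As $\tau_i\le a$, this gives
\begin{equation}\label{eq:sum}
\bu_1+\bu_2+\bu_3=2\ba\qquad\text{at the start}.
\end{equation}
In this case the three vectors form a basis of $\R^3$, and they remain one at every step.

If the reduction stops, number the final vectors so that $\tau_1\le\tau_2\le\tau_3$. A \emph{direction} is either of the two nonzero vectors
\[
\gamma=\pm(\tau_2\bu_1-\tau_1\bu_2),
\]
unless $\tau_1=\tau_2=0$. In that case every nonzero integer combination of $\bu_1$ and $\bu_2$ is a direction.

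The next proof is the familiar induction for the systems of interval translations associated with the Rauzy gasket; see \cite{Lev,DHS}.

\begin{lemma}[Chains]\label{lem:chains}
Suppose that the reduction stops, and fix a direction $\gamma$. Every terminal point $v$ either lies in a component of $G_0$ of bounded cardinality, or starts an unbounded walk that stays within bounded distance of the ray $v+\R_{\ge0}\gamma$. The second alternative holds whenever $h(v)$ is small enough.
\end{lemma}

\begin{proof}
Let $G(L;\bu_1,\bu_2,\bu_3)$ be the graph on $\{0\le h<L\}$ whose edges have differences $\pm\bu_i$. With $L=a$ and the initial vectors, this is $G_0$. When a step subtracts $\bu_1$, say, pass from $G=G(L;\bu_1,\bu_2,\bu_3)$ to
\[
G'=G(L';\bu_1,\bu_2-\bu_1,\bu_3-\bu_1),\qquad L'=L-\tau_1 .
\]
This preserves the identity $\tau_1+\tau_2+\tau_3=2L$ given by \eqref{eq:sum}, so $L'>0$. Each edge of $G'$ corresponds to a path of at most two edges in $G$.

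A vertex of $G$ with $L'\le h(v)<\tau_1$ is isolated. For any other vertex, put $\rho(v)=v$ if $h(v)<L'$, and $\rho(v)=v-\bu_1$ otherwise. Then $\rho(v)$ is a vertex of $G'$, equal or adjacent to $v$ in $G$. If $\{v,v+\bu_i\}$ is an edge of $G$, then $v$ and $v+\bu_i-\bu_1$ are vertices of $G'$. In $G'$, the latter is equal or adjacent to each of $\rho(v)$ and $\rho(v+\bu_i)$. So $\rho$ maps components into components, at most two-to-one. If there are $n$ steps, every vertex of $G_0$ therefore lies in a component with at most $2^n$ vertices, or within bounded graph distance of a vertex of the final graph.

In the final graph, $\tau_1+\tau_2\le L$. This follows from $\tau_1+\tau_2\le\tau_3$, together with $\tau_3\le a$ if $n=0$ and $\sum\tau_i=2L$ if $n>0$. If $\tau_1=\tau_2=0$, the steps $\pm\bu_1,\pm\bu_2$ are always available, and we can follow $\gamma$. Otherwise, start at any vertex, subtract $\bu_2$ when the size is at least $\tau_2$, and add $\bu_1$ when it is not. The size stays in $[0,L)$. So after $n_1$ additions and $n_2$ subtractions, $|n_1\tau_1-n_2\tau_2|<L$, and the path stays near the ray spanned by $\tau_2\bu_1-\tau_1\bu_2$. Exchanging the two indices gives the opposite ray. Lemma~\ref{lem:first}(i) turns these paths into walks.
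\end{proof}

\subsection{Bounded chains die out}

We must also exclude that small components join up later in the game and form new long chains.

\begin{lemma}[Extinction]\label{lem:die}
Let $\mathcal K$ be the inverse image under $\pi$ of a finite component of $G_0$. The sizes of the descendants of $\mathcal K$ are bounded in terms of $a,b,c$ and the cardinality of the component.
\end{lemma}

\begin{proof}
Let $D$ be the set of descendants. By Lemma~\ref{lem:first}(ii), its early elements are exactly those of $\mathcal K$. Call $\lambda_a+\lambda_b+\lambda_c$ the \emph{level}. Arrows raise it by one, and both kinds of collision preserve it. We prove two statements by induction on the level $n$; they are vacuous at low levels, since $\mathcal K$ is finite.
\begin{itemize}
\item[$(A_n)$] Every predecessor of an element of $D$ of level $n$ lies in $D$.
\item[$(B_n)$] If one end of a collision or wide collision of level $n$ lies in $D$, so does the other.
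\end{itemize}

\emph{$(A_n)$ implies $(B_n)$.} By $(A_n)$, the claim holds for any pair with a common predecessor. Consider a collision, $v-\bs=w-\bs'$. If this point has non-negative size, then it has an option in $V$, which is a common predecessor. Otherwise $v$ and $w$ are early, and Lemma~\ref{lem:first}(ii) applies.

Next consider a wide collision, $v=z-\hat\bs$ and $w=z-2\bs$. If $z-\bs-\bs'$ or $z-\bs-\bs''$ lies in $V$, it collides with both $v$ and $w$, and we are done. Assume that neither does, and put $\zeta=h(z)$.

Suppose $\zeta\ge a+b+c$. The options $w-\bs'$ and $v-\bs$ of $z-\bs-\bs'$ are not in $V$, so $z-\bs-2\bs'\in V$. Likewise $z-\bs-2\bs''\in V$. This excludes two options of $v-\bs$. The third, $v-2\bs=w-\hat\bs$, is then a common predecessor.

Suppose $\zeta<a+b+c$.
\begin{itemize}
\item If $s=c$, then $\zeta\ge2c$, so $\zeta-b-c\in[0,a)\subset\W$, contrary to our assumption.
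\item If $s=a$, then $\zeta-a-c\in[0,b)\setminus\W$. So $\zeta-2a-c\in\W$, contrary to $w\in V$.
\item If $s=b$, then $\zeta-b-c<a$ is not in $\W$, so it is negative. Thus $h(v)<b-a$ and $w$ is early, and Lemma~\ref{lem:first}(ii) applies.
\end{itemize}

\emph{$(B_n)$ implies $(A_{n+1})$.} Let $z\in D$ have level $n+1$. If $z$ is early, use Lemma~\ref{lem:first}(ii). Otherwise some predecessor of $z$ is in $D$, and it suffices to connect all its predecessors by collisions and wide collisions. If some $z-\hat\bs$ lies in $V$, then every other predecessor is directly connected to it.

If there is no such point, then all three points $z-2\bs$ lie in $V$, since each $z-\bs$ needs an option in $V$. The point $z-\ba-\bb$ also needs one, and this can only be $x=z-\ba-\bb-\bc$. Let $s\ne m$. Then $x+2\bs\notin V$, since otherwise $h(x)+s$ would be a pinch of type $s$. So $x+2\bs$ has an option in $V$, say $y=x+2\bs-\bs'$. Now $y$ forms a collision with $z-2\bs'$ and a wide collision with $z-2\bs''$. The two choices of $s$ connect all three predecessors. This completes the induction.

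Finally fix $s$. Any $z\in D$ that is not early has a predecessor $z-\bs-\mathbf r$, which lies in $D$, and $\lambda_s(\bs+\mathbf r)\le0$. Repeating, we find $\lambda_s(z)\le\max_{\mathcal K}\lambda_s$. Since $h=\sum\hat s\lambda_s$, this bounds $h(z)$ in terms of the diameter of $\mathcal K$.
\end{proof}

\section{From chains to periods}\label{sec:per}

The outcome of $x$ depends only on the finite set
\begin{equation}\label{eq:ideal}
\{v\in\N^3: h(v)\le x\},
\end{equation}
which determines the possible plays. Hence $\W$ is a locally finite union of intervals $[\xi,\xi')$ with endpoints in $h(\N^3)$. When the moves are integers, $x$ has the same outcome as $\lfloor x\rfloor$.

Fix a move $s$ and put $f=\hat s$. A \emph{defect} is a number $y\in\W$ with $y+f\notin\W$. Let $N(x)$ be the number of defects in the class $x+f\Z$.

\begin{lemma}\label{lem:few}
Suppose that $I+f\N\subset\W$ for some non-empty open interval $I$. If $s/f$ is irrational, or if $a,b,c$ are commensurable, then $\sup_xN(x)<\infty$.
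\end{lemma}

\begin{proof}
If $y$ is a defect, then $y-s\notin\W$, and $y-s+f\in\W$ by \eqref{eq:one}. So if $y<y'$ are defects in one class, the class of $y-s$ has a defect in $[y-s+f,y'-s)$. Hence
\begin{equation}\label{eq:flux}
N(x)\le N(x-s)+1.
\end{equation}
The function $N$ is bounded on $I$. If $s/f$ is irrational, then every $x$ reaches $I$ modulo $f$ after a uniformly bounded number of subtractions of $s$, and we are done.

In the commensurable case, scale so that the moves are integers with greatest common divisor one, and consider integer positions. Call a class modulo $f$ \emph{settled} if $N$ is finite on it. A settled class is eventually inside $\W$ (\emph{full}) or eventually outside $\W$ (\emph{empty}). A \emph{column} is a class modulo $\gcd(s,f)$. By \eqref{eq:flux}, if one class in a column is settled, then all are.

Let $X_0$ be a column containing a full class. The columns $X_j=X_0+js'$, $j\ge0$, cover $\Z$. Adding $s'$ to a full class gives an empty class, so $X_0$ and $X_1$ are settled. Suppose $X_{j-1}$ and $X_j$ are settled. If $X_j$ contains a full class, then $X_{j+1}$ is settled for the same reason. Otherwise choose an empty class $C\subset X_{j-1}$; one exists, since two full classes cannot differ by $s$. For large $z\in C+s'$, none of $z$, $z-s$, $z-s'$ is in $\W$. So $z-s''\in\W$, and $X_{j+1}$ contains a full class. By induction, all $f$ classes are settled.
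\end{proof}

\begin{thm}[Period Rule]\label{thm:rule}
Suppose that the triple is admissible and the reduction stops. If a direction $\gamma$ satisfies $|\gamma_{s'}-\gamma_{s''}|\le|\gamma_s|$, then $s'+s''$ is an eventual period of $\W$. At least one of the three sums is obtained in this way, and all three are if $\tau_1=\tau_2=0$.
\end{thm}

\begin{proof}
The condition says that $\lambda_{s'}(\gamma)\lambda_{s''}(\gamma)\ge0$, which holds for some $s$. If $\tau_1=\tau_2=0$, then $\bu_1,\bu_2$ span the plane $h=0$. For each $s$, the open cone $\lambda_{s'},\lambda_{s''}<0$ in this plane is non-empty, and so contains a direction. This proves the last sentence.

Now fix $s$ and $\gamma$, with the sign chosen so that $\lambda_{s'}(\gamma),\lambda_{s''}(\gamma)\le0$. By Lemmas~\ref{lem:chains} and~\ref{lem:die}, there are constants $K$ and $M$ such that every early point either satisfies the hypothesis of Lemma~\ref{lem:persist} with constant $K$, or has no descendant of size above $M$. The first alternative holds for all terminal points of small size.

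\emph{Step 1: an interval that returns forever.} Let $Y=\{y:y+f\N\subset\W\}$. By Lemma~\ref{lem:persist}, the countably many sets $Y-h(\bq)$, $\bq\in\Z^3$, cover an interval. By Baire's theorem, $Y$ is dense in some open interval $I$. Since $\W$ is closed under decreasing limits, $I\subset Y$.

\emph{Step 2: tracing a defect back.} Let $y\ge c$ be a defect. There is $r\in S$ with $x=y-s-r\in\W$. Then $x$ is a defect too, since $x+f\in\W$ would give $y+f\in\W$ by \eqref{eq:two}. If $r=s$, then $s=m$ by Lemma~\ref{lem:link}. Repeating, we obtain a forward path of basic arrows from an early point $v$ to a point $w$ of size $y$. All sizes on the path are defects. Its steps are $\bs+\bs'$, $\bs+\bs''$ and $2\bs$, which change $(\lambda_{s'},\lambda_{s''})$ by $(0,1)$, $(1,0)$ and $(1,1)$.

Let $y>M$, so that $v$ starts a walk as in Lemma~\ref{lem:persist}. Suppose both $\lambda_{s'}$ and $\lambda_{s''}$ increase by at least $K$ from $v$ to $w$. Go back from $w$ to $v$, and then follow that walk. Lemma~\ref{lem:persist} now applies at $w$ with constant $0$ and gives $y+f\in\W$, a contradiction. So all but at most $K$ steps of the path equal $\bs+\bs'$, or all but at most $K$ equal $\bs+\bs''$.

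\emph{Step 3: there are no large defects.} Otherwise, by Step~2, there are arbitrarily long arithmetic progressions of defects, say with difference $s+s'$. If $(s+s')/f$ is irrational, then every sufficiently long such progression meets $I+a+f\N$. This set is disjoint from $\W$, a contradiction. If $(s+s')/f$ is rational, then $N$ is unbounded. But in this case either $s/f$ is irrational or the moves are commensurable, contrary to Lemma~\ref{lem:few}.

Finally, let $z\ge0$ satisfy $z\notin\W$ and $z+f\in\W$. An option of $z$ in $\W$ is then a defect, so $z$ cannot be large either. Hence $f$ is an eventual period.
\end{proof}

\section{The higher nim-values}\label{sec:nim}

Let $g(x)\in\{0,1,2,3\}$ be the nim-value of $x$. Ferguson's pairing principle \cite{WW} states that $g(x)=1$ if and only if $x-a\in\W$. Its inductive proof applies unchanged to real moves.

\begin{lemma}\label{lem:nim}
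If $f=\hat s$ is an eventual period of $\W$, then a multiple of $f$ is an eventual period of $g$. If $s/f$ is irrational, then $f$ itself is one.
\end{lemma}

\begin{proof}
Let $R$ be the set of positions of value $2$ or $3$. It has eventual period $f$, and each of its elements has at most one option in $R$. Call a large $x$ \emph{irregular} if $g(x)\ne g(x+f)$. Then $x\in R$, and we claim that $x-s$ is irregular too.

Suppose $g(x)=2$ and $g(x+f)=3$. Some option of $x+f$ has value $2$, and it is not $x+s'$ or $x+s''$. So $g(x+f-s)=2\ne g(x-s)$.

Suppose $g(x)=3$ and $g(x+f)=2$. Let $y$ be the option of $x$ of value $2$. Then $g(y+f)=3$, so $y$ is irregular, and $y-s\in R$ by the first case. If $y\ne x-s$, then $x-f$ is a second option of $y$ in $R$, which is impossible. This proves the claim.

So a large irregular $x$ ends a long progression in $R$ with difference $s$. If $s/f$ is irrational, this cannot happen, because $\W$ eventually contains an interval modulo $f$. Otherwise let $P$ be a common multiple of $f$ and $2s$. If $x$ is large and irregular, then all large elements of $x+s\Z+f\Z$ lie in $R$. On this set the values $2$ and $3$ alternate in steps of $s$, so $g$ has period $P$ there. At all other large positions it has period $f$.
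\end{proof}

\section{Two numerical examples}\label{sec:ex}

\begin{example}
Let $S=\{1,\sqrt2,\sqrt6\}$. The vectors of the reduction, with approximate sizes, are
\[
\begin{array}{rl|rl|rl}
(-1,1,0)&0.4142&(2,1,-1)&0.9647&(1,-2,1)&0.6211\\
(-1,1,0)&0.4142&(3,0,-1)&0.5505&(2,-3,1)&0.2068\\
(-3,4,-1)&0.2074&(1,3,-2)&0.3437&(2,-3,1)&0.2068\\
(-5,7,-2)&0.0005&(-1,6,-3)&0.1368&(2,-3,1)&0.2068
\end{array}
\]
Here it stops, and $\gamma$ is nearly proportional to $(-5,7,-2)$. Since $|\gamma_a-\gamma_c|\le|\gamma_b|$, the sum $a+c=1+\sqrt6$ is an eventual period. This agrees with the computation in \cite[Example~1]{Mor}.
\end{example}

\begin{example}
Aperiodic non-additive games also occur when $2a<b<3a$, the range of $b$ studied in \cite{LM}. Let $a=1$, $b=2+\theta^{-1}$ and $c=2(a+b)-\theta^{-2}$. The triple is admissible, and $t=1-\theta^{-2}$. Since $\theta^{-1}+\theta^{-2}+\theta^{-3}=1$, the reduction starts from the three pairwise sums of $\theta^{-1},\theta^{-2},\theta^{-3}$. Each step divides this set of numbers by $\theta$, so it never stops.
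\end{example}

\section{The games that never settle down}\label{sec:never}

Put $\omega_i=\frac12(\tau_1+\tau_2+\tau_3)-\tau_i$. The strict triangle inequalities say that all $\omega_i$ are positive. Subtracting $\tau_1$ from $\tau_2$ and $\tau_3$ replaces $\omega_1$ by $\omega_1-\omega_2-\omega_3$, and fixes $\omega_2$ and $\omega_3$. So the reduction runs forever exactly when $\omega=(\omega_1,\omega_2,\omega_3)$ is positive and the Arnoux--Rauzy algorithm runs forever on it.

The next lemma is known \cite{And,DHS}. We include a short proof, which uses a seminorm from \cite{AD}.

\begin{lemma}\label{lem:indep}
If the Arnoux--Rauzy algorithm runs forever on a positive triple $\omega$, then its entries are rationally independent.
\end{lemma}

\begin{proof}
Suppose $\mu\cdot\omega=0$ with $0\ne\mu\in\Z^3$. Then $\mu$ has entries of both signs. A step at index $1$ turns the relation into $\mu'=(\mu_1,\mu_2+\mu_1,\mu_3+\mu_1)$. The spread $\max\mu'-\min\mu'$ equals that of $(0,\mu_2,\mu_3)$, and so is at most that of $\mu$. Equality requires $\mu_2$ and $\mu_3$ to be the two extremes of $\mu$, and then $\mu'_1$ lies strictly between $\mu_2'$ and $\mu_3'$. The spread is eventually constant, and from then on every step has the same index. This is impossible, since that entry of $\omega$ decreases by a fixed positive amount each time.
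\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Let $a,b,c$ be rationally independent, and let $\W$ have an eventual period $P$. Then $P=h(\bq)$ for some $\bq\in\Z^3$, and there are $T,\eta>0$ with the following property. For every sufficiently close triple, with size function $h'$ and \P-set $\W'$, the set $\W'$ has period $h'(\bq)$ from $T$ on, and contains an interval of length $\eta$ beyond $T$. If $\bq=\hat\bs$, then $h'(\bq)$ is the least eventual period of $\W'$.
\end{lemma}

\begin{proof}
The number $P$ is a difference of two endpoints of $\W$, which gives $\bq$. Fix a window $J$ of length $3c+3P$ in the periodic part. Let $F$ consist of the vectors $v$ and $v-\bq$, for all $v\in\N^3$ up to a fixed size well beyond $\max J+P$. Since $h$ is injective on $F$, any $h'$ close to $h$ orders $F$ in the same way. So there is an increasing homeomorphism $\varphi$ of $\R$, uniformly close to the identity, with $\varphi\circ h=h'$ on $F$. By \eqref{eq:ideal}, for $x\in J$,
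\[
x\in\W\iff\varphi(x)\in\W',\qquad x+P\in\W\iff\varphi(x)+h'(\bq)\in\W'.
\]
Thus $\W'$ agrees with its shift by $h'(\bq)$ on a window longer than its largest move, and therefore from there on. The window $J$ contains an interval of $\W$, and its image under $\varphi$ recurs periodically in $\W'$. This gives $T$ and $\eta$.

Let $\bq=\hat\bs$. A smaller least period would equal $h'(\hat\bs)/n$ for an integer $n$ with $2\le n\le h'(\hat\bs)/\eta$. It would also be a difference $h'(v-w)$ of two endpoints, with $v,w\in F$. But the finitely many vectors $\hat\bs-n(v-w)$ are nonzero. So $h$ vanishes on none of them, and neither does a nearby $h'$.
\end{proof}

We can now prove the Main Theorem: an admissible game is eventually periodic precisely when its reduction stops.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:rule} and Lemma~\ref{lem:nim} show that (i) implies (iii) and the statements about periods. Clearly (iii) implies (ii). It remains to show that $\W$ is aperiodic when the reduction runs forever. In that case $a,b,c$ are rationally independent, by Lemma~\ref{lem:indep}. We approximate the game by games with very short periods.

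Let $\bu_i^{(n)}$ be the vectors after $n$ steps. Let $\Delta_n$ be the set of linear forms $h'$ with $h'(\ba)=a$ whose values on these vectors satisfy the weak triangle inequalities. The description of a step in terms of $\omega$ shows that the $\Delta_n$ are nested compact triangles, and that strict inequalities at one stage imply strict inequalities at all earlier stages.

We claim that $\bigcap\Delta_n=\{h\}$. Suppose the intersection contains $h'\ne h$. Every form strictly between $h$ and $h'$ satisfies the strict inequalities at all stages, and so is injective on $\Z^3$ by Lemma~\ref{lem:indep}. But $h$ and $h'$ are not proportional, so they have opposite signs on some integer vector. An intermediate form vanishes on that vector, which proves the claim.

By \eqref{eq:sum} and induction, $2\ba=\sum_i\nu_i\bu_i^{(n)}$ with positive integers $\nu_i$ whose sum exceeds $n$. Let $h_n\in\Delta_n$ take the value $\epsilon_n=2a/\sum\nu_i$ on all three vectors $\bu_i^{(n)}$. Then $\epsilon_n\to0$ and $h_n\to h$.

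By rational independence, the inequalities that give admissibility and determine the initial vectors are strict for $h$. So for large $n$, the form $h_n$ defines an admissible triple with the same initial vectors. Its reduction makes the same first $n$ steps, reaches three equal numbers, and stops one step later with two zeros. By Theorem~\ref{thm:rule}, all three of its sums are eventual periods. Each $\bu_i^{(n)}$ has even coordinate sum, and so is an integer combination of $\hat\ba,\hat\bb,\hat\bc$. Hence $\epsilon_n$ is an eventual period of this game.

If $\W$ were eventually periodic, Lemma~\ref{lem:stable} would give these games arbitrarily late intervals of \P-positions of length $\eta$. Once $\epsilon_n<\eta$, every large position would be a \P-position, which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Consider the condition
\begin{equation}\label{eq:white}
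b<2a\quad\text{and}\quad c=np+r\ \text{ for some integer $n\ge1$ and some }0<r<b-a.
\end{equation}
Suppose the Arnoux--Rauzy algorithm runs forever on $(a,b,c)$. It first reduces $c$ to some $r\in(0,p]$. It must then reduce $b$ and, since $b-a\le a$, next reduce $a$. So \eqref{eq:white} holds.

Suppose instead that the reduction runs forever. Its initial numbers are the distances between $0,t,p$ on the circle $\R/2a\Z$, so these points lie in no closed half-circle. Since $t<p\le3a$, this forces $a<t<b<2a$. So \eqref{eq:white} holds again, with $r=t-a$.

Under \eqref{eq:white}, the Arnoux--Rauzy algorithm takes $(a,b,c)$ to $(2a-b,\,b-a-r,\,r)$. The reduction starts from $(b-a,\,a-r,\,2a-b+r)$, for which $\omega=(2a-b,\,r,\,b-a-r)$. Hence one procedure runs forever if and only if the other does, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) There are countably many choices of initial vectors satisfying \eqref{eq:sum}. For each, the map $(a,b,c)\mapsto\omega$ is linear and invertible. So the aperiodic triples lie in countably many projective images of the gasket, whose dimension is less than two. Conversely, on the cone $b<2a$, $a+b<c<2b$, we have $\omega=(2a-b,\,c-a-b,\,2b-c)$, and this takes every positive value. The points of the gasket at which a zero entry appears lie on countably many lines. Removing them does not change its dimension, which exceeds one.

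(ii) Normalize $c=1$. Let $U_M$ be the interior of the set of admissible triples with preperiod at most $M$ and least period equal to a sum of two moves. By (i), Theorem~\ref{thm:main} and Lemma~\ref{lem:stable}, the open sets $U_M$ increase to a subset of full measure in the admissible region. For integer triples with $c\le N$, the points $(a/c,b/c)$ become equidistributed in the parameter triangle as $N\to\infty$. The admissible region has null boundary, so the claim follows by taking $M$ large.
\end{proof}

\section{Open problems and discussion}\label{sec:open}

Our method stops where pinches of two types meet. This happens in the additive game $\{2,5,7\}$ of \cite{LM}. Its \P-positions include $0$, $4$ and $10$, so $2$ is a pinch of type $a$ and $5$ is a pinch of type $b$. The confluence argument of Lemma~\ref{lem:persist} is then unavailable.

\begin{question}
Which non-additive real games with $b>2a$ and $|c-a-b|<\|b-a\|$ are eventually periodic? Are almost all of them?
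\end{question}

The proof of Theorem~\ref{thm:rule} uses Baire's theorem and gives no explicit preperiod.

\begin{question}
Can the preperiod be estimated from the final vectors of the reduction?
\end{question}

The \P-positions of the games in \cite{LM} have a closed bracket formula. For the Tribonacci game, the self-similarity of the reduction suggests a description by substitutions instead.

\begin{question}
Find an explicit description of the \P-positions of $\{1,\theta,\theta^2\}$. How fast does the number of their intervals in $[0,x]$ grow?
\end{question}

\end{document}
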